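\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Hs}{\mathcal H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dm}{\delta_{\max}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tW}{\widetilde W}
\newcommand{\tB}{\widetilde B}
\newcommand{\teps}{\tilde\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}

\title{The Sharp Accuracy Condition for\\ Relatively Inexact Gradient Descent\\[0.4em]
\large Constant Stepsizes and Smooth Convex Functions in Hilbert Space}
\author{Claude}
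\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which sequences of relative gradient errors preserve the
dimension-free guarantees of gradient descent on smooth convex functions
with a minimizer. The error levels $\delta_k$ are arbitrary subject to
$\delta_k\le\dm<1$, and the normalized stepsize is a constant below
$2/(1+\dm)$. The iterates converge weakly, for every such problem in every
Hilbert space, if and only if
\[
 \sum_{m\ge1}\frac1m\Bigl(\frac{\delta_0+\dots+\delta_{m-1}}m\Bigr)^2<\infty .
\]
The same condition is necessary and sufficient for the $O(1/N)$ objective
rate. Thus error levels of order $(\log k)^{-\alpha}$ suffice exactly when
$\alpha>1/2$, whereas the classical conditions require them to be summable
or square summable. At every finite horizon, the worst-case loss relative
to exact gradient descent is exponential in the partial sum of this
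series, up to constant factors inside and outside the exponent. The last
gradient obeys the same law with time reversed. The upper bounds extend to
proximal gradient methods with sufficient decrease. We also obtain the
sharp form of Rockafellar's relative criterion for convex minimization,
for a constant proximal parameter and tolerances uniformly below $1/2$.
\end{abstract}

\section{Introduction}\label{sec:introduction}
A relative error bound creates feedback. An error can enlarge the next
gradient, and a larger gradient permits a larger error. This paper
determines how accurate the gradients must be, over a whole run, for
constant-step gradient descent to keep its dimension-free guarantees on
smooth convex functions.

For a fixed error level $\delta<1$, Vernimmen and
Glineur~\cite[Theorem~3.1]{VG} proved an $O(1/N)$ bound on the smallest
squared gradient among $N$ iterates. Zhao~\cite{Zhao} completed their
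one-step theory with a two-dimensional extremizer and left the multistep
constant open. In his worked example the gradient norm increases during
the step, so the passage from the best iterate to the last one is not
automatic. These results also do not say whether the iterates stay bounded.

The classical guarantees for the iterates require rapidly vanishing errors.
Summable absolute errors give weak convergence~\cite{CW} and an $O(1/N)$
objective rate~\cite{SLB}. For the proximal point method,
Rockafellar~\cite{Rock} introduced relative tolerances with
$\sum\delta_k<\infty$, and Han and He~\cite{HH} showed that
$\sum\delta_k^2<\infty$ suffices. Their results cover all maximal monotone
operators. Nonvanishing tolerances can be handled by adding a projection
step~\cite{SS}, or by assuming strong convexity~\cite{dKGT}, an error
bound~\cite{LT}, or a Kurdyka--{\L}ojasiewicz inequality~\cite{ABS}. The
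recent lower bounds of Vasin and Gasnikov~\cite{VaG} concern a different
question, acceleration on strongly convex problems.

Our contribution is a necessary and sufficient condition for the unmodified
method under convexity and smoothness alone. The tolerances must stay
uniformly inside the stability range of the stepsize, but they need not be
monotone or tend to zero. Only their running means matter, and these means
may decay logarithmically. We also give two-sided bounds at every finite
horizon for the distance, the objective gap, and the last gradient. To our
knowledge, no such characterization was known.

Two ingredients have precedents. Lemma~\ref{lem:smoothing} is a discrete
version of a regularization estimate for convex gradient
flows~\cite[Theorem~4.3.2]{AGS}. Our lower bounds use a quadratic with
geometrically spaced eigenvalues, the type of example that gives long
exact gradient paths in~\cite{GBR}. Everything needed here is proved below,
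apart from textbook facts of convex analysis~\cite{BC}.

The main observation is that convexity limits the feedback. Individual
gradients can become much larger than an earlier gradient. Nevertheless,
up to constants, the \emph{total} error after any iterate obeys the bound
that would hold if the gradient norm never increased again. This remains
true however the inaccurate steps are arranged.

\section{Problem and main result}\label{sec:main}
Let $\Hs$ be a real Hilbert space. Let $f:\Hs\to\mathbb R$ be convex and
$L$-smooth, that is, differentiable with $L$-Lipschitz gradient, where
$L>0$. Assume that $f$ has a minimizer $x_*$, and write $f_*=f(x_*)$. Fix
\begin{equation}\label{eq:range}
 0<\dm<1,\qquad 0<h<\frac2{1+\dm},\qquad 0\le\delta_k\le\dm\quad(k\ge0).
\end{equation}
A \emph{gradient run} is a sequence satisfying
\begin{equation}\label{eq:update}
 \norm{d_k-\nabla f(x_k)}\le\delta_k\norm{\nabla f(x_k)},
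 \qquad x_{k+1}=x_k-\frac hL d_k .
\end{equation}
Define
\begin{equation}\label{eq:W}
 W_N=\sum_{m=1}^N\frac1m\Bigl(\frac1m\sum_{k=0}^{m-1}\delta_k\Bigr)^2,
 \qquad
 \tW_N=\sum_{m=1}^N\frac1m\Bigl(\frac1m\sum_{k=N-m}^{N-1}\delta_k\Bigr)^2,
\end{equation}
and $W_\infty=\lim_N W_N$. The second sum is the first one evaluated on the
reversed sequence $\delta_{N-1},\dots,\delta_0$. We study the worst-case
values
\[
 \mathcal D_N=\sup\frac{\norm{x_N-x_*}^2}{\norm{x_0-x_*}^2},\qquad
 \mathcal V_N=\sup\frac{N\,(f(x_N)-f_*)}{L\norm{x_0-x_*}^2},\qquad
 \mathcal G_N=\sup\frac{N\norm{\nabla f(x_N)}^2}{L\,(f(x_0)-f_*)}.
\]
The suprema range over all spaces, functions, minimizers, and gradient runs
with positive denominator. With exact gradients, all three are of order one.

\begin{theorem}[Two-sided multistep bounds]\label{thm:main}
Assume \eqref{eq:range}. There are $c,C>0$, depending only on $h$ and
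$\dm$, such that for every $N\ge1$,
\[
 c\,e^{cW_N}\le\mathcal D_N\le C\,e^{CW_N},\qquad
 c\,e^{cW_N}\le\mathcal V_N\le C\,e^{CW_N},\qquad
 c\,e^{c\tW_N}\le\mathcal G_N\le C\,e^{C\tW_N}.
\]
The lower bounds hold for a diagonal quadratic in dimension at most
$1+\log_2(N+1)$.
\end{theorem}

\begin{theorem}[Sharp accuracy condition]\label{thm:criterion}
Assume \eqref{eq:range}. The following are equivalent, where ``every run''
refers to all Hilbert spaces and all functions as above.
\begin{enumerate}[(a),nosep]
\item $W_\infty<\infty$.
\item Every gradient run converges weakly to a minimizer.
\item Every gradient run is bounded.
\item Every gradient run satisfies $f(x_N)-f_*=o(1/N)$.
\item Every gradient run satisfies $f(x_N)-f_*=O(1/N)$.
\item Every gradient run satisfies $\sum_k\norm{d_k-\nabla f(x_k)}<\infty$.
\end{enumerate}
\end{theorem}

\subsection{The explicit function}
All lower bounds use the $1$-smooth quadratic
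\begin{equation}\label{eq:q}
 q(x)=\frac12\sum_{j\ge0}\mu_j\bigl(x^{(j)}\bigr)^2,\qquad \mu_j=2^{-j-3},
\end{equation}
on $\ell^2$, or its restriction to finitely many coordinates. Its unique
minimizer is $0$. If $W_\infty=\infty$, a single run on $q$ violates all of
(b)--(f).

\subsection{Proximal methods}
We prove the upper bounds for a larger class, modeled on the descent
framework of Luo and Tseng~\cite{LT}. Let $F=f+\psi$, where $f$ is convex
and $L$-smooth and $\psi$ is proper, lower semicontinuous, and convex. Here
we assume that $F$, rather than $f$, has a minimizer $x_*$, with value
$F_*$. Fix $0<h<2$, $\eta>0$, $A>0$, and tolerances $\delta_k\in[0,A]$. A
\emph{descent run} starts at a point with $F(x_0)<\infty$ and satisfies
\begin{equation}\label{eq:descent-run}
 \begin{gathered}
 x_{k+1}=\prox_{(h/L)\psi}\Bigl(x_k-\frac hL\bigl(\nabla f(x_k)+e_k\bigr)\Bigr),
 \qquad d_k=\frac Lh(x_k-x_{k+1}),\\
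 \norm{e_k}\le\delta_k\norm{d_k},\qquad
 F(x_k)-F(x_{k+1})\ge\frac\eta L\norm{d_k}^2 .
 \end{gathered}
\end{equation}
If $A<1-h/2$, the last inequality is automatic with $\eta=h(1-h/2-A)$, by
\eqref{eq:decrease} below. In general $A$ may exceed one.

\begin{theorem}[Composite upper bounds]\label{thm:composite}
There is $C$, depending only on $h,\eta,A$, such that every descent run
satisfies, for all $N\ge1$,
\begin{gather}
 \begin{split}
 &L\norm{x_N-x_*}^2+\sum_{k=1}^N\bigl(F(x_k)-F_*\bigr)
  +\frac1L\Bigl(\sum_{k<N}\norm{e_k}\Bigr)^2\\
 &\hspace{4cm}\le Ce^{CW_N}\bigl(L\norm{x_0-x_*}^2+F(x_0)-F_*\bigr),
 \end{split}\label{eq:forward}\\
 \dist\bigl(0,\partial F(x_N)\bigr)^2
 \le Ce^{C\tW_N}\,\frac{L\,(F(x_0)-F_*)}N.\label{eq:backward}
\end{gather}
If $W_\infty<\infty$, then $\sum_k\norm{e_k}<\infty$,
$F(x_N)-F_*=o(1/N)$, and $x_k$ converges weakly to a minimizer.
\end{theorem}

\begin{corollary}[Rockafellar's relative criterion]\label{cor:ppa}
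Fix $t>0$ and tolerances $\delta_k\ge0$ with $\sup_k\delta_k<1/2$. Consider
sequences satisfying
\[
 \norm{x_{k+1}-\prox_{t\psi}(x_k)}\le\delta_k\norm{x_{k+1}-x_k},
\]
where $\psi$ is a proper, lower semicontinuous, convex function with a
minimizer on a Hilbert space. All such sequences converge weakly to a
minimizer if and only if $W_\infty<\infty$.
\end{corollary}

\subsection{Comparison with the classical conditions}
Cauchy--Schwarz gives $W_\infty\le2\sum_k\delta_k^2/(k+1)$. Condition (a)
is therefore implied by square summability. Three cases under
\eqref{eq:range} show its extent.

\emph{Nonincreasing tolerances.} By Lemma~\ref{lem:dyadic} below and Cauchy
condensation, (a) is equivalent to $\sum_k\delta_k^2/(k+1)<\infty$. Splitting
the sum for $\tW_N$ at $m=N/2$ gives
\[
 \delta_{N-1}^2\log N\le\tW_N\le\delta_{\lfloor N/2\rfloor}^2(1+\log N)+1 .
\]
Hence $\mathcal G_N$ is bounded exactly when $\delta_k=O((\log k)^{-1/2})$.
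For tolerances of exactly this order, the last squared gradient keeps its
$O(1/N)$ bound while the iterates can be unbounded.

\emph{Occasional large errors.} Let $\delta_k=\dm$ on an arbitrary set with
$O(m/(\log m)^\alpha)$ elements below $m$, and $\delta_k=0$ elsewhere. Then
(a) holds for every $\alpha>1/2$, although $\sum_k\delta_k^2/(k+1)$ can
diverge when $\alpha\le1$.

\emph{A constant tolerance.} If $\delta_k=\delta$, then
$W_N=\tW_N=\delta^2\sum_{m\le N}1/m$. The $N$-step version of the gap
constant in~\cite{Zhao} is $\mathcal G_N/N$. After adjusting $c$ and $C$, it
lies between $cN^{-1+c\delta^2}$ and $CN^{-1+C\delta^2}$. Thus the $O(1/N)$
bound of~\cite{VG} fails for the last iterate at every $\delta>0$.

\section{The error budget}\label{sec:budget}
Dividing $f,\psi,e_k,d_k$ by $L$ leaves the iterates unchanged, so we
normalize $L=1$. Through Section~\ref{sec:last}, we also normalize $F_*=0$
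and write $F_k=F(x_k)$. The letter $C$ denotes constants depending only on
$h,\eta,A$, which may change from line to line.

\subsection{The elementary inequalities}
We use the standard inequality
$\norm{\nabla f(x)-\nabla f(y)}^2\le\ip{\nabla f(x)-\nabla f(y)}{x-y}$.
It makes $I-h\nabla f$ nonexpansive. The exact step
$T=\prox_{h\psi}\circ(I-h\nabla f)$ is therefore nonexpansive, and it fixes
every minimizer.

\begin{lemma}[One step]\label{lem:step}
For $x,e\in\Hs$, put $x^+=\prox_{h\psi}(x-h\nabla f(x)-he)$ and
\[
 d=\frac{x-x^+}h,\qquad \Delta=\nabla f(x)-\nabla f(x^+),\qquad
 \kappa=\ip\Delta d,\qquad g^+=d-\Delta-e .
\]
Then $g^+\in\partial F(x^+)$, $\norm{x^+-Tx}\le h\norm e$, and
$\norm\Delta^2\le h\kappa\le h^2\norm d^2$. For every $w\in\Hs$,
\begin{align}
 \norm{g^++e}^2&\le\norm d^2-(2-h)\kappa,\label{eq:out}\\
 F(x^+)&\le F(w)+\ip{d-e}{x^+-w}+h\kappa,\label{eq:three}\\
 F(x^+)&\le F(x)-h\ip{d-e}d+\tfrac12h^2\norm d^2.\label{eq:decrease}
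\end{align}
If $g\in\partial F(x)$, then
\begin{equation}\label{eq:in}
 \ip{g+e-d}d\ge0,\qquad\text{and hence}\qquad\norm d\le\norm g+\norm e .
\end{equation}
\end{lemma}

\begin{proof}
Optimality of the proximal point gives
$d-e-\nabla f(x)\in\partial\psi(x^+)$, so $g^+\in\partial F(x^+)$. The bound
on $x^+-Tx$ holds because the proximal map is nonexpansive. The standard
inequality gives $\norm\Delta^2\le h\kappa$, and smoothness gives
$\norm\Delta\le h\norm d$. Expanding $\norm{d-\Delta}^2$ now proves
\eqref{eq:out}. By convexity,
\begin{align*}
 \psi(x^+)&\le\psi(w)+\ip{d-e-\nabla f(x)}{x^+-w},\\
 f(x^+)&\le f(x)+\ip{\nabla f(x^+)}{x^+-x}
 \le f(w)+\ip{\nabla f(x)}{x^+-w}+h\kappa .
\end{align*}
Their sum is \eqref{eq:three}. Adding the first line with $w=x$ to
$f(x^+)\le f(x)+\ip{\nabla f(x)}{x^+-x}+\frac12\norm{x^+-x}^2$ gives
\eqref{eq:decrease}. Finally, $g-\nabla f(x)\in\partial\psi(x)$, so
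\eqref{eq:in} follows from monotonicity of $\partial\psi$.
\end{proof}

By \eqref{eq:decrease}, exact steps satisfy the decrease condition with
constant $h(1-h/2)$. We reduce $\eta$, if necessary, so that
$\eta\le h(1-h/2)$. Along a run, let $\kappa_k$ and $g_{k+1}$ be the
quantities produced by step $k$. By \eqref{eq:out},
\begin{equation}\label{eq:g-decrease}
 \norm{g_{k+1}}^2\le(1+A)^2\norm{d_k}^2\le C(F_k-F_{k+1}).
\end{equation}
If step $k\ge1$ is exact, then \eqref{eq:out} and \eqref{eq:in} give
\begin{equation}\label{eq:exact}
 \norm{g_{k+1}}^2+(2-h)\kappa_k\le\norm{d_k}^2\le\norm{g_k}^2 .
\end{equation}

\subsection{The total error after an iterate}
\begin{lemma}[Error budget]\label{lem:budget}
Every descent run satisfies, for $1\le a<n$,
\[
 \sum_{k=a}^{n-1}\norm{e_k}\le C\norm{g_a}\Bigl(1+\sum_{k=a}^{n-1}\delta_k\Bigr).
\]
\end{lemma}

\begin{proof}
Unmarked sums run over $a\le k<n$. Put $\lambda=\norm{g_a}$,
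$E=\sum\norm{e_k}$, $S=\sum\delta_k$, and $M=2/(2-h)>1$.

We first bound the decrease from below. By \eqref{eq:in} and
\eqref{eq:out}, the numbers
\[
 \omega_k'=\norm{g_k}+\norm{e_k}-\norm{d_k},\qquad
 \omega_k''=\norm{d_k}+\norm{e_k}-\norm{g_{k+1}}
\]
are nonnegative. With $\omega_k=\omega_k'+\omega_k''$, telescoping gives
\begin{equation}\label{eq:omega}
 \sum\omega_k\le\lambda+2E .
\end{equation}
Inequality \eqref{eq:out} also gives
\[
 (2-h)\kappa_k\le2\norm{d_k}\bigl(\norm{d_k}-\norm{g_{k+1}+e_k}\bigr)
 \le2\norm{d_k}\,\omega_k'' .
\]
Since $\norm{d_k}-\norm{e_k}=\norm{g_k}-\omega_k'$, the subgradient
inequality at $x_{k+1}$ yields
\begin{equation}\label{eq:lower-decrease}
 \begin{split}
 F_k-F_{k+1}\ge h\ip{g_{k+1}}{d_k}
 &\ge h\norm{d_k}\bigl(\norm{d_k}-\norm{e_k}\bigr)-h\kappa_k\\
 &\ge h\norm{d_k}\bigl(\norm{g_k}-M\omega_k\bigr).
 \end{split}
\end{equation}

Next we bound the decrease from above. Let
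$\lambda_k=\min_{a\le i\le k}\norm{g_i}$, and split $[a,n)$ into maximal
intervals $[i,j)$ on which $\lambda_k$ is constant. On such an interval
$\lambda_k=\norm{g_i}$, so
\[
 F_i-F_j\le\ip{g_i}{x_i-x_j}\le h\sum_{k=i}^{j-1}\lambda_k\norm{d_k}.
\]
Thus the numbers $s_k=F_k-F_{k+1}-h\lambda_k\norm{d_k}$ satisfy
$\sum s_k\le0$.

Put $K=2h/\eta$, and call step $k$ \emph{long} if $\norm{d_k}>K\lambda$.
For a long step, sufficient decrease and $\lambda_k\le\lambda$ give
$s_k\ge\frac\eta2\norm{d_k}^2$. For any other step,
\eqref{eq:lower-decrease} and $\lambda_k\le\norm{g_k}$ give
$s_k\ge-hMK\lambda\,\omega_k$. Summing and using \eqref{eq:omega}, we obtain
\[
 \sum_{k\text{ long}}\norm{d_k}^2\le MK^2\lambda(\lambda+2E).
\]
Since $\sum\delta_k^2\le AS$, Cauchy--Schwarz on the long steps gives
\[
 E\le K\lambda S+\sqrt{AMK^2\lambda S\,(\lambda+2E)}
 \le(K+AMK^2)\lambda S+\tfrac14(\lambda+2E).
\]
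Hence $E\le2(K+AMK^2)\lambda S+\lambda/2$.
\end{proof}

\subsection{Dyadic blocks}
For $N\ge1$, put $J=\lfloor\log_2(N+1)\rfloor$, so that
$2^{J-1}\le2^J-1\le N<2^{J+1}-1$. Define
\[
 B_j=\{k:2^j\le k+1<2^{j+1}\},\qquad
 \tB_j=\{k:2^j\le N-k<2^{j+1}\}.
\]
Both blocks have $2^j$ elements, and they lie in $\{0,\dots,N-1\}$ when
$0\le j<J$. Let $\eps_j$ and $\teps_j$ be the means of $\delta_k$ over
$B_j$ and $\tB_j$.

\begin{lemma}[Dyadic form]\label{lem:dyadic}
If $0\le\delta_k\le A$, then
\[
 \frac1{32}\Bigl(\sum_{j<J}\eps_j^2-A^2\Bigr)\le W_N\le4\sum_{j<J}\eps_j^2+A^2 .
\]
The same bounds relate $\tW_N$ to $\teps_j$.
\end{lemma}

\begin{proof}
Let $j<J$ and $2^j\le m<2^{j+1}$. The mean of $\delta_0,\dots,\delta_{m-1}$
is at most $\sum_{i\le j}2^{i-j}\eps_i$. Its square is therefore at most
$2\sum_{i\le j}2^{i-j}\eps_i^2$. If $j\ge1$, the mean is at least
$\eps_{j-1}/4$. The sum of $1/m$ over this range lies in $[1/2,1]$, and the
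terms with $2^J\le m\le N$ contribute at most $A^2$ to $W_N$. Summing over
$j$ proves both bounds. Reversing the sequence proves the last assertion.
\end{proof}

\section{The upper bound for distance and objective}\label{sec:forward}
We prove \eqref{eq:forward}. Continue the first $N$ steps by exact steps,
with $\delta_k=0$ for $k\ge N$. This does not change either side of
\eqref{eq:forward}. Put $r_k=\norm{x_k-x_*}$. Since $T$ is nonexpansive,
\begin{equation}\label{eq:fejer}
 r_{k+1}\le r_k+h\norm{e_k}.
\end{equation}
Apply \eqref{eq:three} with $w=x_*$, and use
$2h\ip{d_k}{x_{k+1}-x_*}\le r_k^2-r_{k+1}^2$. This gives
\[
 r_{k+1}^2+2hF_{k+1}\le r_k^2+2h\norm{e_k}r_{k+1}+2h^2\kappa_k .
\]
Here $2h^2\kappa_k\le16\norm{d_k}^2\le16(F_k-F_{k+1})/\eta$. With
$R^2=r_0^2+16F_0/\eta$, summation yields
\begin{equation}\label{eq:U}
 U_n:=r_n^2+2h\sum_{k=1}^nF_k\le R^2+2h\sum_{k<n}\norm{e_k}r_{k+1}.
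\end{equation}

Let $m_j=2^j-1$ be the first index of $B_j$, and set
\[
 E_j=\sum_{k\in B_j}\norm{e_k},\qquad D_j=\sum_{k\in B_j}F_{k+1},\qquad
 P_j=\max_{n\le m_j}U_n .
\]
Then $2h\sum_{j<i}D_j\le P_i$. Fix $j\ge2$. By \eqref{eq:g-decrease} and the
monotonicity of $F_k$, some $k\in B_{j-1}$ satisfies
\[
 \norm{g_{k+1}}^2\le C2^{-j}F_{m_{j-1}}\le C4^{-j}D_{j-2}.
\]
Lemma~\ref{lem:budget}, with $a=k+1$ and $n=m_{j+1}$, gives
\begin{equation}\label{eq:Ej}
 E_j\le C\theta_j\sqrt{D_{j-2}},\qquad\theta_j=2^{-j}+\eps_{j-1}+\eps_j .
\end{equation}
Since $\theta_j\le1+2A$, inequality \eqref{eq:fejer} shows that
$r_{k+1}\le r_{m_j}+hE_j\le C\sqrt{P_j}$ for all $k\in B_j$.

The first two blocks contain three steps, each with
$\norm{e_k}\le A\sqrt{F_0/\eta}\le CR$. They contribute at most $CR^2$ to
\eqref{eq:U}. For $i\ge2$, it follows that
\[
 P_i\le CR^2+C\sum_{j=2}^{i-1}\theta_j\sqrt{P_jD_{j-2}}
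 \le CR^2+C\Bigl(\sum_{j=2}^{i-1}\theta_j^2P_j\Bigr)^{1/2}P_i^{1/2}.
\]
The arithmetic--geometric mean inequality gives
$P_i\le CR^2+C\sum_{j=2}^{i-1}\theta_j^2P_j$. By induction,
\[
 P_i\le CR^2\prod_{j=2}^{i-1}(1+C\theta_j^2).
\]
Take $i=J+1$, so that $N\le m_i$. Lemma~\ref{lem:dyadic} and $\eps_J\le A$
give $\sum_{j=2}^J\theta_j^2\le C(1+W_N)$. Therefore
$U_N\le P_{J+1}\le CR^2e^{CW_N}$. Moreover, \eqref{eq:Ej} and
Cauchy--Schwarz give
\[
 \sum_{k<N}\norm{e_k}
 \le CR+C\Bigl(\sum_{j=2}^J\theta_j^2\Bigr)^{1/2}P_{J+1}^{1/2}
 \le CRe^{CW_N}.
\]
This proves \eqref{eq:forward}.

Return to the original infinite run and suppose $W_\infty<\infty$. Then
\eqref{eq:forward} shows that $\sum\norm{e_k}$ and $\sum F_k$ are finite. As
$F_k$ is nonincreasing, $NF_N\le2\sum_{k>N/2}F_k\to0$. By \eqref{eq:fejer},
the distance from $x_k$ to each minimizer converges. Every weak sequential
cluster point is a minimizer, because $F$ is weakly lower semicontinuous.
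Opial's lemma~\cite{BC} states that these last two properties imply weak
convergence to a minimizer.

\section{The upper bound for the last gradient}\label{sec:last}
\subsection{Displacements have a second-order effect}
We will compare each block of the run with exact steps from the same
starting point. The coefficient of $\norm b^2$ in the next lemma must be
exactly one, since the lemma is applied once per block.

\begin{lemma}[Smoothing estimate]\label{lem:smoothing}
Let $b\in\partial F(w)$, $x\in\Hs$, and $m\ge1$. Let $g_m$ be the
subgradient at $T^mx$ produced by the last of $m$ exact steps from $x$. Then
\[
 \norm{g_m}^2\le\norm b^2+\frac C{m^2}\norm{x-w}^2 .
\]
\end{lemma}

\begin{proof}
Translate so that $w=0$. For $k\ge1$, put $x_k=T^kx$ and
$Q_k=\norm{g_k}^2-\norm b^2$. By \eqref{eq:exact}, $Q_k$ is nonincreasing.
We may assume $Q_m>0$. Define the nonnegative quantities
\[
 \phi_k=F(x_k)-F(0)-\ip b{x_k},\qquad
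 V_k=\frac{\norm{x_k+khb}^2}{2h^2}+\frac kh\phi_k .
\]

\emph{The first step.} Define $e$ by
$-he=(I-h\nabla f)(x)-(I-h\nabla f)(0)$, so that $\norm e\le\norm x/h$. The
exact step from $x$ and the step from $0$ with error $e$ have the same
proximal input. They therefore produce the same $x_1$ and $g_1$. Use the
notation of Lemma~\ref{lem:step} for the latter step, and put $p=b+e-d$.
Then $\ip pd\ge0$ by \eqref{eq:in}. Expanding $g_1=d-(\Delta+e)$ and
$b=d+(p-e)$ gives
\begin{equation}\label{eq:Q1}
 Q_1+\norm{p-e}^2+2\ip pd+2\kappa=\norm{\Delta+e}^2 .
\end{equation}
Also $x_1+hb=h(p-e)$ and $\phi_1\le\ip{g_1-b}{x_1}=h(\kappa+\ip pd)$. Hence
$Q_1+2V_1\le\norm{\Delta+e}^2$. Since $Q_1>0$, identity \eqref{eq:Q1} implies
$(2/h)\norm\Delta^2\le2\kappa\le\norm{\Delta+e}^2$. Thus
$(\sqrt{2/h}-1)\norm\Delta\le\norm e$, and
\begin{equation}\label{eq:first}
 Q_1+2V_1\le C\norm x^2 .
\end{equation}

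\emph{The later steps.} Fix $k\ge1$ and put $u=d_k-b$. Inequality
\eqref{eq:three}, applied at the points $0$ and $x_k$, gives
\[
 \phi_{k+1}\le\ip u{x_{k+1}}+h\kappa_k,\qquad
 \phi_{k+1}-\phi_k\le-h\ip u{d_k}+h\kappa_k .
\]
The vector $x_k+khb$ changes by $-hu$ during the step. The first term of
$V_k$ therefore changes by
\[
 -\frac1h\ip u{x_{k+1}}-(k+1)\ip ub-\frac12\norm u^2 .
\]
Add the two preceding inequalities with weights $1/h$ and $k/h$. Using
\eqref{eq:exact}, we obtain
\begin{align*}
 V_{k+1}-V_k&\le(k+1)\kappa_k-(k+\tfrac12)\bigl(\norm{d_k}^2-\norm b^2\bigr)\\
 &\le\frac{k+1}{2-h}(Q_k-Q_{k+1})-(k+\tfrac12)Q_{k+1}.
\end{align*}
Sum by parts over $1\le k<m$. Since $V_m\ge0$ and $Q_m>0$,
\[
 \sum_{k=2}^m\Bigl(k-\frac12-\frac1{2-h}\Bigr)Q_k\le V_1+\frac{2Q_1}{2-h}.
\]
The coefficient of $Q_k$ is at least $k/2$ once $k\ge1+2/(2-h)$. For the
boundedly many smaller indices, use $0<Q_k\le Q_1$. Together with
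\eqref{eq:first}, this gives $\sum_{k=1}^mkQ_k\le C\norm x^2$. The left side
is at least $m^2Q_m/2$.
\end{proof}

\subsection{Iteration over the reversed blocks}
We prove \eqref{eq:backward}. If $J\le3$, it follows from
\eqref{eq:g-decrease}, so assume $J\ge4$. Put $n_j=N+1-2^j$. The steps in
$\tB_j$ lead from $x_{n_{j+1}}$ to $x_{n_j}$, so a smaller $j$ means a later
block. For $0\le j<J$, we now set
\[
 E_j=\sum_{k\in\tB_j}\norm{e_k},\qquad
 \lambda_j=\min_{k\in\tB_j}\norm{g_{k+1}}=\norm{g_{a_j}},\qquad
 w_j=T^{2^j}x_{n_{j+1}},
\]
where $n_{j+1}<a_j\le n_j$. Let $b_j\in\partial F(w_j)$ be the subgradient
produced by the last of these exact steps. Nonexpansiveness gives
$\norm{x_{n_j}-w_j}\le hE_j$. Summing \eqref{eq:g-decrease} over the block
and over its exact counterpart, and using \eqref{eq:exact} for the latter,
gives
\begin{equation}\label{eq:start}
 \lambda_j^2+\norm{b_j}^2\le C2^{-j}F_0 .
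\end{equation}

For a constant $K\ge1$ to be chosen, define
\[
 Z_j=\max_{j\le i<J}\ \max\bigl\{\norm{b_i},\ \lambda_i/K\bigr\}.
\]
Until $K$ is chosen, the constants $C$ do not depend on it. Fix
$1\le j\le J-3$, and put
\[
 \widehat E=E_{j-1}+E_j+E_{j+1},\qquad
 \theta_j=2^{-j}+\sum_{i=j-1}^{j+2}\teps_i .
\]
For $i=j-1,j,j+1$, apply Lemma~\ref{lem:budget} with $a=a_{i+1}$ and
$n=n_i$. Since $\lambda_{i+1}\le KZ_j$, we get
\begin{equation}\label{eq:Ehat}
 \widehat E\le C2^j\theta_jKZ_j .
\end{equation}
Lemma~\ref{lem:smoothing}, with $w=w_j$, $x=x_{n_j}$, and $m=2^{j-1}$, then
gives
\begin{equation}\label{eq:b-step}
 \norm{b_{j-1}}^2\le\norm{b_j}^2+C4^{-j}\widehat E^2
 \le(1+CK^2\theta_j^2)Z_j^2 .
\end{equation}

It remains to bound $\lambda_{j-1}$. By \eqref{eq:in},
$\norm{Tw_{j+1}-w_{j+1}}\le h\norm{b_{j+1}}\le hZ_j$. Step $k$ thus increases
the distance to $w_{j+1}$ by at most $h\norm{e_k}+hZ_j$. Consequently,
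\[
 \norm{x_k-w_{j+1}}\le h\widehat E+2^{j+1}hZ_j
 \qquad(n_{j+1}\le k\le n_{j-1}).
\]
Use \eqref{eq:g-decrease}, the subgradient inequality at $x_{a_j}$, and
\eqref{eq:Ehat} to obtain
\[
 2^{j-1}\lambda_{j-1}^2\le C\bigl(F_{a_j}-F_{n_{j-1}}\bigr)
 \le C\lambda_j\norm{x_{a_j}-x_{n_{j-1}}}
 \le C2^jK(1+K\theta_j)Z_j^2 .
\]
Thus $(\lambda_{j-1}/K)^2\le C_1(K^{-1}+\theta_j)Z_j^2$, where $C_1\ge1$ is
independent of $K$. Choose $K=2C_1$. Then
\[
 C_1(K^{-1}+\theta_j)=\tfrac12+C_1\theta_j\le1+\tfrac12C_1^2\theta_j^2 .
\]
Together with \eqref{eq:b-step}, this proves
$Z_{j-1}^2\le(1+C\theta_j^2)Z_j^2$.

Finally, $Z_{J-3}^2\le CF_0/N$ by \eqref{eq:start}, and
$\sum_{j=1}^{J-3}\theta_j^2\le C(1+\tW_N)$ by Lemma~\ref{lem:dyadic}. Hence
\[
 \norm{g_N}^2=\lambda_0^2\le K^2Z_0^2\le Ce^{C\tW_N}F_0/N .
\]
This proves \eqref{eq:backward} and completes the proof of
Theorem~\ref{thm:composite}.

\section{Verification of the quadratic examples}\label{sec:construction}
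Assume \eqref{eq:range}. We work with the function \eqref{eq:q} and $L=1$.
Let $\one_j$ be the $j$th coordinate vector. Write a run as
\[
 x_{k+1}=x_k-h\nabla q(x_k)+hv_k .
\]
It is admissible if $\norm{v_k}\le\delta_k\norm{\nabla q(x_k)}$. We always
take $x_0$ and $v_k$ with nonnegative coordinates, and call $x_0$ and $hv_k$
\emph{deposits}. Since $h<2$,
\begin{equation}\label{eq:retain}
 (1-h\mu_j)^m\ge1-h\mu_jm\ge\tfrac12\qquad(0\le m\le2^{j+1}).
\end{equation}
Thus coordinate $j$ retains at least half of each deposit for $2^{j+1}$
steps.

Put $\Lambda=(64/h)^2$. Given a list of block means, split its indices into
consecutive groups $I_1,I_2,\dots$, closing a group as soon as the sum
$\sigma_i^2$ of its squared means reaches $\Lambda$. Then
$\Lambda\le\sigma_i^2<\Lambda+1$. If the list
$\eps_0,\dots,\eps_{J-1}$ has $s$ complete groups, Lemma~\ref{lem:dyadic}
gives $(s+1)(\Lambda+1)\ge(W_N-1)/4$. Hence
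\begin{equation}\label{eq:groups}
 4^s\ge c\,e^{cW_N}
\end{equation}
for some $c>0$ depending only on $h$. The same holds for the list
$\teps_{J-1},\dots,\teps_0$, with $\tW_N$ in place of $W_N$.

\subsection{Distance and objective}\label{sec:ex-forward}
Group the list $\eps_0,\dots,\eps_{J-1}$. Stage $i$ consists of the steps in
the blocks $B_j$ with $j\in I_i$. Define the unit vectors
\[
 u_i=\frac1{\sigma_i}\sum_{j\in I_i}\eps_j\one_j\quad(1\le i\le s),
 \qquad u_{s+1}=\one_J,
\]
and start at $x_0=2u_1$.

Suppose that the deposits made before stage $i$ sum to at least $2^iu_i$ in
every coordinate. This holds for $i=1$. For $j\in I_i$ and $k\in B_j$,
inequality \eqref{eq:retain} gives
\[
 \norm{\nabla q(x_k)}\ge\mu_jx_k^{(j)}\ge
 \gamma_k:=2^{i-1}\mu_j\eps_j/\sigma_i .
\]
The total error allowed by these lower bounds is
\[
 \Gamma_i:=h\sum_{j\in I_i}\sum_{k\in B_j}\delta_k\gamma_k
 =\frac{2^ih}{16\sigma_i}\sum_{j\in I_i}\eps_j^2
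 =\frac{2^ih\sigma_i}{16}\ge2^{i+2}.
\]
Stage $i$ can therefore deposit any nonnegative vector $y$ with
$\norm y\le2^{i+2}$. Indeed, the choices $v_k=\delta_k\gamma_k\,y/\Gamma_i$
are admissible and satisfy $h\sum v_k=y$.

Choose $y=2^{i+1}u_{i+1}$, which continues the induction, and take exact
steps after stage $s$. Since $N<2^{J+1}$, we obtain $x_N^{(J)}\ge2^s$. This
also holds when $s=0$. Using $N\ge2^{J-1}$, we conclude that
\[
 \norm{x_0}^2=4,\qquad\norm{x_N}^2\ge4^s,\qquad
 Nq(x_N)\ge N2^{-J-4}4^s\ge4^s/32 .
\]
By \eqref{eq:groups}, this proves the lower bounds on $\mathcal D_N$ and
$\mathcal V_N$.

\subsection{The last gradient}
Group the list $\teps_{J-1},\dots,\teps_0$, which follows the order in which
the run visits the blocks $\tB_j$. Define the stages accordingly, and take
exact steps outside them. Start at $x_0=2\one_J/\mu_J$. Then
$q(x_0)=2^{J+4}\le32N$, and \eqref{eq:retain} gives
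$\norm{\nabla q(x_k)}\ge1$ for all $k\le N$.

Suppose that $\norm{\nabla q(x_k)}\ge2^{i-1}$ from the start of stage $i$
through time $N$, whatever nonnegative deposits follow. For $j\in I_i$ and
$k\in\tB_j$, choose the admissible vector $v_k=2^{i-1}\delta_k\one_j$. These
steps deposit $2^{i-1}h2^j\teps_j$ in coordinate $j$, and each occurs fewer
than $2^{j+1}$ steps before time $N$. From the end of the block through
time $N$, we therefore have $\mu_jx_k^{(j)}\ge2^{i-1}h\teps_j/16$. From the
end of the stage through time $N$, it follows that
\[
 \norm{\nabla q(x_k)}\ge2^{i-1}h\sigma_i/16\ge2^i .
\]
By induction, $\norm{\nabla q(x_N)}\ge2^s$, so $\mathcal G_N\ge4^s/32$. The
reversed form of \eqref{eq:groups} gives the lower bound on $\mathcal G_N$.
Both finite constructions use only the coordinates $0,\dots,J$.

\subsection{An unbounded run}\label{sec:ex-infinite}
Suppose $W_\infty=\infty$. Lemma~\ref{lem:dyadic} gives
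$\sum_j\eps_j^2=\infty$, so the infinite list $\eps_0,\eps_1,\dots$ has
infinitely many complete groups. Repeat the construction of
Section~\ref{sec:ex-forward} in $\ell^2$. In stage $i$, deposit
\[
 y=2^{i+1}\bigl(u_{i+1}+\one_j\bigr),\qquad j=\min I_{i+1}\ge1 .
\]
This is allowed because $\norm y\le2^{i+2}$. The stage ends at the iterate
with index $n=2^j-1$, where $x_n^{(j)}\ge2^i$. Hence $\norm{x_n}\ge2^i$ and
$nq(x_n)\ge4^i/32$. The run is unbounded, and
$\limsup_n nq(x_n)=\infty$.

\section{The accuracy condition and the proximal point method}\label{sec:criterion}
\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:criterion}]
Normalize $L=1$. We first check that a gradient run is a descent run with
$\psi=0$. Write $g=\nabla f(x_k)$ and $e_k=d_k-g$. By \eqref{eq:update},
$(1-\dm)\norm g\le\norm{d_k}\le(1+\dm)\norm g$. Thus
\[
 \norm{e_k}\le\frac{\delta_k}{1-\dm}\norm{d_k},\qquad
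 2\ip g{d_k}\ge\norm{d_k}^2+(1-\dm^2)\norm g^2\ge\frac{2\norm{d_k}^2}{1+\dm}.
\]
Inequality \eqref{eq:decrease} gives sufficient decrease with
$\eta=h\bigl(\frac1{1+\dm}-\frac h2\bigr)>0$. Rescaling the tolerances
multiplies $W_N$ and $\tW_N$ by $(1-\dm)^{-2}$.

The objective values are nonincreasing, and
$f(x_0)-f_*\le\frac12\norm{x_0-x_*}^2$. Theorem~\ref{thm:composite}
therefore gives the upper bounds in Theorem~\ref{thm:main}. The lower bounds
were proved in Section~\ref{sec:construction}.

Theorem~\ref{thm:composite} also shows that (a) implies (b)--(f). If (a)
fails, the run of Section~\ref{sec:ex-infinite} violates (c), (d), and (e).
It violates (b) because weakly convergent sequences are bounded, and it
violates (f) by \eqref{eq:fejer}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ppa}]
The Moreau envelope $f(x)=\min_y\{t\psi(y)+\frac12\norm{x-y}^2\}$ is convex
and $1$-smooth. It has the same minimizers as $\psi$, and
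$\nabla f=I-\prox_{t\psi}$; see~\cite{BC}. Put $d_k=x_k-x_{k+1}$ and
$e_k=d_k-\nabla f(x_k)$. The hypothesis becomes
$\norm{e_k}\le\delta_k\norm{d_k}$. With $h=1$, inequality
\eqref{eq:decrease} gives
\[
 f(x_k)-f(x_{k+1})\ge(\tfrac12-\delta_k)\norm{d_k}^2 .
\]
The sequence is thus a descent run for the objective $f$ alone, and
Theorem~\ref{thm:composite} proves sufficiency.

Conversely, suppose $W_\infty=\infty$. The function $q$ is the envelope
associated with
\[
 t\psi(x)=\frac12\sum_{j\ge0}\frac{\mu_j}{1-\mu_j}\bigl(x^{(j)}\bigr)^2 .
\]
Apply Section~\ref{sec:ex-infinite} with $h=1$ and tolerances $\delta_k/2$.
The resulting run is unbounded and satisfies
$\norm{e_k}\le\frac12\delta_k\norm{\nabla q(x_k)}\le\delta_k\norm{d_k}$.
\end{proof}

\section{Conclusion}
For constant-step gradient descent in the range \eqref{eq:range}, one series
in the running means of the tolerances decides boundedness, weak
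convergence, and the $O(1/N)$ objective rate on smooth convex problems in
Hilbert space. Its time reversal decides the dimension-free rate of the
last gradient. The error budget lemma gives the upper bounds for arbitrary
error patterns, and a single diagonal quadratic gives the lower bounds.

The criteria are exact, but the constants $c$ and $C$ in
Theorem~\ref{thm:main} do not match. We therefore determine when the
multistep constant of~\cite{Zhao} has order $1/N$, and not its exact value.
The necessity part of Theorem~\ref{thm:criterion} uses an
infinite-dimensional space and makes no claim about a fixed finite
dimension. Variable stepsizes and the boundary case $h(1+\delta_k)\to2$ are
not treated.

\section{Disclosure}
This manuscript was produced by an AI system. Its proofs use no numerical
computation and have not been peer reviewed or checked in a proof assistant.

\end{document}
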